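\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Do}{\Delta^{\circ}}
\newcommand{\Vp}{V^{\mathrm{pure}}}
\newcommand{\hp}{\widehat{\varphi}}
\newcommand{\htau}{\widehat{\tau}}

\begin{document}

\title{Robust optimal stopping with hidden regime switching:\\
separation, smooth fit, and randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study max-min optimal stopping of a diffusion whose drift is modulated by a
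\emph{hidden} finite-state Markov chain. An adversary who sees the chain distorts the drift
and pays a discounted relative entropy penalty. For unit volatility, bounded Lipschitz data,
and a smooth terminal reward, we prove a \emph{separation principle}: along every optimal
rule, the worst-case posterior and the continuation values are functions of the observed
state and of a finite-dimensional \emph{robust filter}. The value function is the unique
bounded Lipschitz viscosity solution of a fully nonlinear variational inequality. We then
take data that depend on the regime only, and show that \emph{smooth fit} is governed by
the adversary's cost of masking the signal. For two regimes the criterion is exact. When
smooth fit fails, the unique optimal rule from a nondegenerate prior in the continuation
region is \emph{randomized}, with hazard proportional to the local time of the reflected
robust filter, and ordinary stopping times yield a strictly smaller value. With two regimes
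this cannot happen under small ambiguity. With three or more regimes, we give an explicit
condition under which arbitrarily small ambiguity makes randomization strictly necessary
on an open set of priors.
\end{abstract}

\section{Introduction}

Most optimal stopping problems are solved with the help of three principles. The optimal
rule is the \emph{first hitting time} of a stopping region. The value function meets the
reward with a continuous derivative, which is the \emph{smooth-fit principle}. If part of
the state is unobserved, it is replaced by its conditional law, which is the
\emph{separation principle}. We refer to Peskir and Shiryaev \cite{PS} for the general
theory, to De Angelis and Peskir \cite{DP} for smooth fit, and to Wonham \cite{Wonham} and
Liptser and Shiryaev \cite{LS} for the filtering of Markov chains.

In robust control, the decision maker distrusts her model and plays against an adversary
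who may change it at a relative entropy cost; see Hansen and Sargent \cite{HS2001}. Lv, Wu,
Xiong, and Zhang \cite{LWXZ} studied this criterion for the stopping of a regime switching
diffusion. They obtained a viscosity characterization, a smooth-fit theorem, and a
verification theorem that produces an optimal hitting time. Their investor observes the
regime. In applications such as stock selling and quickest detection, however, the regime
is precisely what must be inferred. Ambiguity then acts in a new way. By pushing the drifts
of different regimes towards each other, the adversary can \emph{mask} the regime and slow
down learning.

This paper considers the criterion of \cite{LWXZ} with a hidden regime, and asks which of
the three principles survive. The problem is formulated in Section \ref{sec:PF}. The
separation principle is proved in Section \ref{sec:SP}, and the Hamilton-Jacobi-Bellman
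(HJB) equation is treated in Section \ref{sec:VS}. From Section \ref{sec:SF} on, the data
depend on the regime only. Section \ref{sec:SF} concerns smooth fit, Sections
\ref{sec:two} and \ref{sec:multi} concern randomization, and Section \ref{sec:SS} gives a
stock selling example.

There are three main contributions.

(i) For any number $m$ of regimes, unit volatility, and data satisfying (A1) below, we find
a robust filter with $m-1$ effective dimensions (Theorem \ref{thm:sep}). It is the sum of
the worst-case log-posterior and a multiple of the vector of continuation values. The
adversary's control cancels from its dynamics, which have additive noise and locally
Lipschitz drift. For each prior of full support, either a hitting time of this filter is
optimal, or the supremum over all ordinary stopping times is strictly below the value
(Theorem \ref{thm:alt}). The drift of the filter is determined by the value function, which
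is characterized in Theorem \ref{thm:HJB}.

(ii) For data depending on the regime only, smooth fit holds where the running loss is
smaller than the cost of masking the signal in every normal direction. It fails where the
loss is larger and the stopping region has an interior ball (Theorem \ref{thm:SF}). For two
regimes, we obtain a necessary and sufficient condition and the optimal rule in both cases
(Theorem \ref{thm:two}). When smooth fit fails, the filter is reflected at the threshold,
and the investor stops with a hazard proportional to its local time there.

(iii) In the same setting, small ambiguity preserves smooth fit and the optimality of a
hitting time when $m=2$. This is false for every $m\geq3$ (Theorem \ref{thm:multi}). In one
explicit three-state model, randomization strictly increases the value, for an open set of
priors, at \emph{every} positive level of ambiguity. Without ambiguity it never does.

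Finite-dimensional information states are classical in risk-sensitive control; see Whittle
\cite{Whittle}, James, Baras, and Elliott \cite{JBE}, and, for the link with entropy
penalties, Hansen and Sargent \cite{HS2005}. They rest on an exponential transformation,
which is not available here because entropy is discounted, the generator is trusted, and
stopping may be randomized. Our filter is a nonlinear counterpart of those information
states. Allan \cite{Allan} studies a different robust filter, whose state is a penalty
function. Learning and stopping under ambiguous priors are studied by Epstein and Ji
\cite{EJ} and by Auster, Che, and Mierendorff \cite{ACM}. The latter find randomized
stopping when priors are updated one by one. Here the prior is trusted.

The closest games are those of Ekstr\"om, Lindensj\"o, and Olofsson \cite{ELO}, Ekmekci et
al.\ \cite{EGMSW}, and Bodnariu and Lindensj\"o \cite{BL}, where an informed player
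manipulates the signal seen by a stopper. They are nonzero-sum and have a fixed binary type.
A transition from a pure to a randomized equilibrium already appears in \cite{ELO}.
Randomization at a reflecting boundary appears, for the informed player, in De Angelis,
Ekstr\"om, and Glover \cite{DEG}. We also borrow several tools: vector payoffs and convex
duality from games with asymmetric information \cite{Card}, continuation values as state
variables \cite{Sannikov}, the minimax argument for randomized stopping \cite{BC,DMP}, and
Minty's parametrization of a monotone graph \cite{Minty}.

\section{Problem formulation}\label{sec:PF}

Let $\mathcal{M}=\{1,\ldots,m\}$ with $m\geq2$. Let $\Delta$ be the set of probability
vectors on $\mathcal{M}$, with vertices $e_i$ and relative interior $\Do$, and let
$\one=(1,\ldots,1)$. Inequalities, $\log$, and $\exp$ act on vectors componentwise. For a
function $b(x,i)$ we write $b(x)$ for the vector $(b(x,i))_{i\in\mathcal{M}}$.

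We work on the canonical space of a pair $(\omega,\alpha)$. Under $\PP^0$, $\omega$ is a
standard Brownian motion, and $\alpha$ is an independent Markov chain with generator
$Q=(\lambda_{ij})$ and initial law $\pi\in\Delta$. The observation is $X_t=x+\omega_t$. Let
$\mathcal{G}_t$ be its augmented filtration, and let
$\mathcal{F}_t=\mathcal{G}_t\vee\sigma(\alpha_s:s\leq t)$. The investor knows $\mathcal{G}_t$
and the adversary knows $\mathcal{F}_t$. Stopping times always refer to $\mathcal{G}_t$.
Throughout the paper, $b,f,g:\R\times\mathcal{M}\to\R$ satisfy:

\medskip
(A1) The functions $b$, $f$, $g$, $g'$, $g''$ are bounded and Lipschitz continuous in $x$.
\medskip

Let $\mathcal{U}$ be the set of bounded $\mathcal{F}_t$-progressive processes. For
$q\in\mathcal{U}$, let $\QQ^q$ have density $L^q_t$ on $\mathcal{F}_t$, where
$dL^q_t=L^q_t(b(X_t,\alpha_t)+q_t)dX_t$ and $L^q_0=1$. Under $\QQ^q$, the chain keeps its
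generator, and
\[
dX_t=[b(X_t,\alpha_t)+q_t]dt+dB^q_t
\]
for a Brownian motion $B^q$. The \emph{reference model} is $q=0$. We write $\E^q$ for the
expectation under $\QQ^q$, and understand infinite-horizon expectations as limits of
finite-horizon ones. As in \cite{LWXZ}, the reward of a stopping time $\tau$ is
\[
\E^q\bigg[\int_0^\tau e^{-rt}\Big(f(X_t,\alpha_t)+\frac{q_t^2}{2\theta}\Big)dt
+e^{-r\tau}g(X_\tau,\alpha_\tau)\bigg],
\]
where $r>0$ is the discount rate and $\theta>0$ is the \emph{ambiguity factor}.

Apply It\^o's formula to the last term and take $q+\theta g'$ as the new control. Up to the
constant $\pi\cdot g(x)$, this gives the same problem with zero terminal reward and with data
\[
b-\theta g',\qquad f+\tfrac12g''+bg'-\tfrac{\theta}{2}(g')^2+(Q-r)g .
\]
These are bounded and Lipschitz. Hence \emph{we assume $g=0$ from now on}.

A \emph{rule} is a $\mathcal{G}_t$-adapted, right-continuous, nonincreasing process $S$ with
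values in $[0,1]$, and we set $S_{0-}=1$. The investor draws a uniform variable $u$ on
$(0,1)$, unseen by the adversary, and stops at $\inf\{t:S_t\leq u\}$. A stopping time $\tau$
is identified with the \emph{pure} rule $S_t=1_{\{t<\tau\}}$. The reward of a rule is
\[
J(x,\pi;S,q)=\E^q\int_0^\infty e^{-rt}S_t\Big(f(X_t,\alpha_t)+\frac{q_t^2}{2\theta}\Big)dt,
\]
and the value functions are
\[
V(x,\pi)=\sup_S\inf_{q\in\mathcal{U}}J(x,\pi;S,q),\qquad
\Vp(x,\pi)=\sup_\tau\inf_{q\in\mathcal{U}}J(x,\pi;\tau,q).
\]

The \emph{guarantee} of $S$ is the vector $y(x;S)$ with components
$y_i(x;S)=\inf_qJ(x,e_i;S,q)$. Since $q$ may depend on $\alpha_0$, we have
$\inf_qJ(x,\pi;S,q)=\pi\cdot y(x;S)$. Define
\begin{align*}
\mathcal{K}(x)&=\{y\in\R^m:\pi\cdot y\leq V(x,\pi)\text{ for all }\pi\in\Delta\},\\
\partial V(x,\pi)&=\{y\in\mathcal{K}(x):\pi\cdot y=V(x,\pi)\},
\end{align*}
and let $\mathcal{P}(x)$ be the closure of the set of guarantees of pure rules. The
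subdifferential of the convex function $V(x,\cdot)$ at $\pi\in\Do$ is
$\partial V(x,\pi)+\R\one$. At a point of $\R\times\Do$ where $V=0$, we say that
\emph{smooth fit} holds if $\partial V(x,\pi)=\{0\}$, that is, if $V(x,\cdot)$ is
differentiable at $\pi$. Put $C_0=\sup|f|/r$.

\begin{lemma}\label{lem:basic}
{\rm(i)} We have $|y_i(x;S)|\leq C_0$, and $y(\cdot\,;S)$ is Lipschitz uniformly in $S$.
Thus $V$ and $\Vp$ are nonnegative, bounded, and Lipschitz.

{\rm(ii)} Optimal rules exist. For $\pi\in\Do$, the set of their guarantees is
$\partial V(x,\pi)$.

{\rm(iii)} $V(x,\pi)=\inf_q\sup_SJ(x,\pi;S,q)$.
\end{lemma}

\begin{proof}
(i) The bounds follow by dropping the penalty and by taking $q=0$. Let $|\delta|\leq1$. A
control $q$ at $x$ and the control $q'=q+b(x+\omega,\alpha)-b(x+\delta+\omega,\alpha)$ at
$x+\delta$ define the same measure, and $(q')^2\leq(1+|\delta|)q^2+C|\delta|$. The expected
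penalty of a nearly minimizing $q$ is at most $2C_0+1$. This gives the Lipschitz bound.

(ii) The rules form a bounded convex subset of $L^\infty(dt\otimes d\PP^0)$ that is closed
under almost everywhere convergence. Hence this set is weak$^*$ compact. The functional $J$
is linear and weak$^*$ continuous in $S$, so each $y_i(x;\cdot)$ is concave and upper
semicontinuous. Optimal rules therefore exist, and the set
$\{y:y\leq y(x;S)\text{ for some }S\}$ is closed and convex. By the separating hyperplane
theorem it equals $\mathcal{K}(x)$. If $\pi\in\Do$, $y\in\partial V(x,\pi)$, and
$y\leq y(x;S)$, then necessarily $y=y(x;S)$.

(iii) Let $q^1,q^2\in\mathcal{U}$ and $s\in[0,1]$. Then $sL^{q^1}+(1-s)L^{q^2}=L^q$, where
$q$ is the average of $q^1,q^2$ with weights proportional to $sL^{q^1}$, $(1-s)L^{q^2}$. By
Jensen's inequality, $J(S,q)\leq sJ(S,q^1)+(1-s)J(S,q^2)$ for every $S$. Together with
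compactness, linearity, and continuity in $S$, this is the hypothesis of Fan's minimax
theorem \cite[Theorem 2]{Fan}.
\end{proof}

The next lemma gives Lipschitz coordinates on the graph of $\partial V$, whether or not $V$
is smooth. They are defined by the relation
\begin{equation}\label{eq:minty}
\varphi-\log\pi-\theta y\in\R\one .
\end{equation}

\begin{lemma}\label{lem:minty}
For every $(x,\varphi)\in\R\times\R^m$, there is a unique pair $\pi=\Pi(x,\varphi)\in\Do$,
$y=\Upsilon(x,\varphi)\in\partial V(x,\pi)$ satisfying \eqref{eq:minty}. The maps
$\Pi,\Upsilon$ are continuous, and locally Lipschitz in $\varphi$ uniformly in $x$.
Moreover, if \eqref{eq:minty} holds with $\pi\in\Do$, $y\in\mathcal{K}(x)$, and
$|y_i|\leq C_0$, then
\begin{equation}\label{eq:near}
|\pi-\Pi(x,\varphi)|+|y-\Upsilon(x,\varphi)|\leq C\sqrt{V(x,\pi)-\pi\cdot y},
\end{equation}
where $C$ is uniform for $\varphi$ in bounded sets.
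\end{lemma}

\begin{proof}
The function $\varphi\cdot\pi-\pi\cdot\log\pi-\theta V(x,\pi)$ is strictly concave on
$\Delta$. Its maximizer is continuous in $(x,\varphi)$, and lies in $\Do$ because $V$ is
Lipschitz. The first-order condition is \eqref{eq:minty} with $y\in\partial V(x,\pi)$.

Take two triples $(\varphi,\pi,y)$ and $(\varphi',\pi',y')$ as in the last assertion. Put
$R=V(x,\pi)-\pi\cdot y$ and define $R'$ likewise. Then $(\pi-\pi')\cdot(y-y')\geq-R-R'$, so
\[
|\pi-\pi'|^2\leq(\pi-\pi')\cdot(\log\pi-\log\pi')
\leq|\pi-\pi'||\varphi-\varphi'|+\theta(R+R').
\]
In addition,
\[
\theta y=\varphi-\log\pi+\big[\theta V(x,\pi)-\theta R-\pi\cdot(\varphi-\log\pi)\big]\one .
\]
Since $\pi$ is proportional to $e^{\varphi-\theta y}$, it stays in a compact subset of $\Do$
when $\varphi$ is bounded. All the claims follow from these two formulas.
\end{proof}

\section{Separation principle}\label{sec:SP}

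Fix $x$ and a rule $S$. Let $\zeta=\inf\{t:S_t=0\}$ and $\zeta_k=\inf\{t:S_t\leq1/k\}$ for
$k\geq2$, so that $\zeta_k\uparrow\zeta$. Let $\sigma$ be a bounded stopping time. On
$\{S_\sigma>0\}$, freezing the path up to $\sigma$ turns $S_{\sigma+\cdot}/S_\sigma$ into a
rule $S^\sigma$, which is pure if $S$ is pure. We first describe the adversary's best reply.

\begin{lemma}\label{lem:BSDE}
There are $\mathcal{G}_t$-progressive $\R^m$-valued processes $U,Z$, independent of $\pi$,
with the following properties. For every bounded stopping time $\sigma$,
\begin{equation}\label{eq:cont}
U_\sigma=S_\sigma\,y(X_\sigma;S^\sigma),
\end{equation}
where the right-hand side is zero if $S_\sigma=0$. In particular, $U_0=y(x;S)$. On each
interval $[0,\zeta_k\wedge T]$, $U$ is continuous, $Z$ is square integrable, and
\begin{equation}\label{eq:BSDE}
dU^i_t=\Big[rU^i_t-(QU_t)_i+S_t\Big(\frac{\theta}{2}(Z^i_t)^2-b(X_t,i)Z^i_t-f(X_t,i)\Big)\Big]dt
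+S_tZ^i_t\,dX_t .
\end{equation}
For $\pi\in\Delta$, $q\in\mathcal{U}$, and every bounded stopping time $\sigma\leq\zeta_k$,
\begin{equation}\label{eq:id}
\begin{aligned}
J(x,\pi;S,q)&\geq\E^q\bigg[\int_0^\sigma e^{-rt}S_t\Big(f(X_t,\alpha_t)+\frac{q_t^2}{2\theta}\Big)dt
+e^{-r\sigma}U^{\alpha_\sigma}_\sigma\bigg]\\
&=\pi\cdot y(x;S)+\frac{1}{2\theta}\E^q\int_0^\sigma e^{-rt}S_t\,(q_t+\theta Z^{\alpha_t}_t)^2dt .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $U^N$ solve the Lipschitz backward stochastic differential equation (BSDE) on $[0,N]$
with terminal value $C_0S_N\one$, whose generator has $i$-th component
\[
((Q-r)u)_i+S_tf(X_t,i)+\min_{|q|\leq N}\Big\{(b(X_t,i)+q)z_i+S_t\frac{q^2}{2\theta}\Big\}.
\]
Apply It\^o's formula to $e^{-rt}U^{N,\alpha_t}_t$. It shows that $U^{N,i}_t$ is the
adversary's minimal conditional cost from time $t$ and state $i$, with controls bounded by
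$N$, horizon $N$, and terminal cost $C_0S_N$. Hence $|U^{N,i}_t|\leq C_0S_t$. Extending
controls by zero shows that $U^N$ decreases in $N$. Its limit $U$ is the infimum of the
conditional infinite-horizon costs over $\mathcal{U}$. This gives the inequality in
\eqref{eq:id}. Conditioning the equation for $U^N$ on the path up to $\sigma$ and letting
$N\to\infty$ gives \eqref{eq:cont}.

We use Kobylanski's monotone stability theorem \cite{Kob}, in the form of
\cite[Lemma 3]{BH}. Consider scalar BSDEs on $[0,T]$ whose solutions are uniformly bounded
and monotone in $N$. Suppose that the terminal values converge almost surely, and that the
generators are continuous, converge locally uniformly, and are bounded by $C(1+|z|^2)$. Then
the solutions converge to a solution of the limiting equation.

Apply this to each component of $U^N$, stopped at $\zeta_k\wedge T$, and treat
$((Q-r)U^N_t)_i$ as a given bounded convergent process. For $t<\zeta_k$, the minimum above
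is bounded by $C|z_i|+k\theta z_i^2/2$ and converges locally uniformly to
$b(X_t,i)z_i-\theta z_i^2/(2S_t)$. Writing the limiting integrand as $SZ^i$ gives
\eqref{eq:BSDE}. The equality in \eqref{eq:id} follows from It\^o's formula for
$e^{-rt}U^{\alpha_t}_t$, by localization and by bounded and monotone convergence.
\end{proof}

By \eqref{eq:id}, the best reply to $S$ is $q^*_t=-\theta Z^{\alpha_t}_t$. It need not be
bounded. We call a bounded stopping time $\sigma$ \emph{localizing} if $\sigma\leq\zeta_k$
for some $k$ and $\int_0^\sigma|Z_t|^2dt$ is bounded. Up to such a time, $q^*$ defines a
measure $\QQ^*$, with expectation $\E^*$. For $\pi\in\Do$, the conditional law of $\alpha_t$
given $\mathcal{G}_t$ under $\QQ^*$ is $\pi_t=\rho_t/(\rho_t\cdot\one)\in\Do$, where $\rho$
solves the Zakai equation
\begin{equation}\label{eq:zakai}
d\rho^i_t=(\rho_tQ)_i\,dt+\rho^i_t\,(b(X_t,i)-\theta Z^i_t)\,dX_t,\qquad\rho_0=\pi .
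\end{equation}
This defines the \emph{worst-case posterior} $\pi_t$ on every interval $[0,\zeta_k\wedge T]$.

The next lemma says that a nearly optimal rule remains nearly optimal for this posterior.
Both terms in its expectation are nonnegative, by \eqref{eq:cont}.

\begin{lemma}\label{lem:regret}
Let $\pi\in\Do$ and $\pi\cdot y(x;S)\geq V(x,\pi)-\varepsilon$, where
$0\leq\varepsilon\leq1$. For every localizing time $\sigma\leq T$,
\begin{equation}\label{eq:regret}
\E^*\bigg[\int_{[0,\sigma]}e^{-rt}V(X_t,\pi_t)(-dS_t)
+e^{-r\sigma}\big(S_\sigma V(X_\sigma,\pi_\sigma)-\pi_\sigma\cdot U_\sigma\big)\bigg]
\leq C_T\sqrt{\varepsilon},
\end{equation}
where $C_T=1+2\theta C_0^2e^{rT}$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. By Lemma \ref{lem:basic}(i), there are a countable Borel partition $(D_n)$
of $\R\times\Delta$ and rules $S^{(n)}$ that are $\delta$-optimal throughout $D_n$. Adjoin
the uniform variable $u$ to the probability space, and put $\tau=\inf\{t:S_t\leq u\}$ and
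$\nu=\tau\wedge\sigma$. Consider continuing until $\nu$ and then restarting with $S^{(n)}$
if $(X_\nu,\pi_\nu)\in D_n$. Averaging over $u$ defines a rule $S'$. On
$\{(X_\nu,\pi_\nu)\in D_n\}$, put
\[
\eta=e^{-r\nu}\big(y_{\alpha_\nu}(X_\nu;S^{(n)})
-1_{\{\tau>\sigma\}}U^{\alpha_\sigma}_\sigma/S_\sigma\big).
\]
Then $|\eta|\leq2C_0$, and the left-hand side of \eqref{eq:regret} is at most
$\E^*\eta+\delta$.

Let $q\in\mathcal{U}$. By the definition of the guarantees, $J(x,\pi;S',q)$ is at least the
middle term of \eqref{eq:id} plus $\E^q\eta$. The relative entropy of $\QQ^q$ with respect
to $\QQ^*$, on the $\sigma$-field generated by $u$ and the paths up to $\nu$, is
\[
H=\frac12\E^q\int_0^\nu(q_t-q^*_t)^2dt=\frac12\E^q\int_0^\sigma S_t(q_t-q^*_t)^2dt .
\]
Pinsker's inequality gives $\E^q\eta\geq\E^*\eta-2C_0\sqrt{2H}$. Hence, for $0<s\leq1$,
\begin{align*}
J(x,\pi;(1-s)S+sS',q)
&\geq V(x,\pi)-\varepsilon+\theta^{-1}e^{-rT}H+s\E^*\eta-2sC_0\sqrt{2H}\\
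&\geq V(x,\pi)-\varepsilon+s\E^*\eta-2\theta C_0^2e^{rT}s^2 .
\end{align*}
The infimum over $q$ of the left-hand side is at most $V(x,\pi)$. Take
$s=\sqrt\varepsilon$, or let $s\downarrow0$ if $\varepsilon=0$. Then let $\delta\downarrow0$.
\end{proof}

For $t<\zeta$, define the continuation value, the cumulative hazard, and the
\emph{robust filter} by
\[
Y_t=\frac{U_t}{S_t},\qquad d\Lambda_t=-\frac{dS_t}{S_{t-}},\qquad
\varphi_t=\log\rho_t+\theta Y_t,
\]
with $\Lambda_{0-}=0$ and $\varphi_{0-}=\log\pi+\theta y(x;S)$. Since $U$ is continuous,
$dY_t=dU_t/S_{t-}+Y_td\Lambda_t$. Now apply It\^o's formula, using \eqref{eq:BSDE} and
\eqref{eq:zakai}. The process $Z$ cancels from the martingale part. It also cancels from the
drift, because
\[
-\tfrac12(b-\theta Z)^2+\tfrac12\theta^2Z^2-\theta bZ=-\tfrac12b^2 .
\]
We obtain
\begin{equation}\label{eq:phi}
d\varphi_t=A(X_t,\pi_t,Y_t)dt+b(X_t)dX_t+\theta Y_t\,d\Lambda_t,
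\end{equation}
where
\[
A_i(x,\pi,y)=\frac{(\pi Q)_i}{\pi_i}-\frac12b(x,i)^2+\theta\big(ry_i-(Qy)_i-f(x,i)\big).
\]
Put $a(x,\varphi)=A(x,\Pi(x,\varphi),\Upsilon(x,\varphi))$. For a given initial value, define
the \emph{free filter} and its hitting time by
\begin{equation}\label{eq:free}
d\hp_t=a(X_t,\hp_t)dt+b(X_t)dX_t,\qquad\htau=\inf\{t\geq0:\Upsilon(X_t,\hp_t)=0\}.
\end{equation}
The maps $\Pi$, $\Upsilon$, and $a$ are invariant under adding multiples of $\one$ to
$\varphi$, so only $m-1$ coordinates matter.

With $I_t=\int_0^tb(X_s)dX_s$, equation \eqref{eq:free} is a pathwise ordinary differential
equation for $\hp-I$, with a locally Lipschitz vector field. It does not explode. Indeed, if
\eqref{eq:minty} holds and $|y_i|\leq C_0$, then
\begin{equation}\label{eq:apriori}
-C\leq A_i(x,\pi,y)\leq C\sum_je^{\varphi_j-\varphi_i}.
\end{equation}
So each component of $\hp-I$ decreases at rate at most $C$, and the largest one increases at
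rate at most $Cme^{2|I_t|}$. The same pathwise bound holds for \eqref{eq:phi} when $\Lambda=0$.

\begin{theorem}[Separation]\label{thm:sep}
Let (A1) hold, and let $S$ be optimal at $(x,\pi)\in\R\times\Do$.

{\rm(i)} The measure $-dS$ is carried by $\{t:V(X_t,\pi_t)=0\}$.

{\rm(ii)} For all $t<\zeta$, we have $\pi_t=\Pi(X_t,\varphi_t)$,
$Y_t=\Upsilon(X_t,\varphi_t)$, and
\begin{equation}\label{eq:filter}
d\varphi_t=a(X_t,\varphi_t)dt+b(X_t)dX_t+\theta\,\Upsilon(X_t,\varphi_t)\,d\Lambda_t .
\end{equation}

{\rm(iii)} Suppose that smooth fit holds at every point of $\R\times\Do$ where $V=0$. Then
the stopping time $\htau$, with $\hp_0=\log\pi+\theta y(x;S)$, is optimal among all rules.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:regret} with $\varepsilon=0$. The vanishing of the first term gives (i).
The vanishing of the second, together with \eqref{eq:cont} and right-continuity, gives
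$Y_t\in\partial V(X_t,\pi_t)$ for all $t<\zeta$. Then (ii) follows from Lemma
\ref{lem:minty} and \eqref{eq:phi}.

For (iii), let $\gamma=\inf\{t:S_t<1\}\leq\zeta_2$. By (ii) and uniqueness for
\eqref{eq:free}, we have $(\pi_t,U_t)=(\Pi,\Upsilon)(X_t,\hp_t)$ for $t<\gamma$. This also
holds at $t=0$ by the choice of $\hp_0$, and at $t=\gamma$ by continuity. If
$\gamma<\infty$, then $\gamma$ is in the support of $-dS$, so $V(X_\gamma,\pi_\gamma)=0$.
Smooth fit gives $\Upsilon(X_\gamma,\hp_\gamma)=0$. Thus $\htau\leq\gamma$, and
$U_{\htau}=0$ when $\htau<\infty$. Take $\sigma=\htau\wedge T$ in the equality of
\eqref{eq:id} and let $T\to\infty$. This yields $J(x,\pi;\htau,q)\geq V(x,\pi)$ for all $q$.
\end{proof}

Without smooth fit, one might still hope to approximate the value by pure rules. The next
theorem shows that this is possible only if a hitting time \eqref{eq:free} already attains it.

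\begin{theorem}\label{thm:alt}
Let (A1) hold and $\pi\in\Do$. If $y\in\partial V(x,\pi)\cap\mathcal{P}(x)$ and
$\hp_0=\log\pi+\theta y$, then $y(x;\htau)=y$. Consequently, either $\htau$ is optimal for
some choice of $y\in\partial V(x,\pi)$, or $\Vp(x,\pi)<V(x,\pi)$.
\end{theorem}

\begin{proof}
Choose stopping times $\tau_n$ with $y(x;\tau_n)\to y$. Let $U^n,Z^n,\rho^n,\pi^n$ be the
associated processes on $[0,\tau_n]$, and put
\[
\varphi^n_t=\log\rho^n_t+\theta U^n_t,\qquad R^n_t=V(X_t,\pi^n_t)-\pi^n_t\cdot U^n_t\geq0 .
\]

\textbf{Step 1.} We show that $\sup_{t\leq\tau_n\wedge T}R^n_t\to0$ in
$\PP^0$-probability. Taking expectations in \eqref{eq:BSDE} bounds
$\int_0^{\tau_n\wedge T}|Z^n_t|^2dt$ in $L^1(\PP^0)$, uniformly in $n$. Let $\sigma$ be the
minimum of $\tau_n\wedge T$ and the first time at which $R^n_t\geq\delta$ or
$\int_0^t|Z^n_s|^2ds\geq N$. For a pure rule, the left-hand side of \eqref{eq:regret} is
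$\E^*[e^{-r\sigma}R^n_\sigma]$. Hence $\QQ^*(R^n_\sigma\geq\delta)\to0$. The density
$d\PP^0/d\QQ^*$ at time $\sigma$ is bounded in $L^2(\QQ^*)$ by a constant depending on $N$
and $T$ but not on $n$. So $\PP^0(R^n_\sigma\geq\delta)\to0$ as well. Letting $N\to\infty$
proves the claim. Along a subsequence, the convergence is almost sure for every $T$.

\textbf{Step 2.} By \eqref{eq:apriori}, the paths of $\varphi^n$ are bounded on
$[0,\tau_n\wedge T]$, uniformly in $n$. By Step 1 and \eqref{eq:near}, the difference
$(\pi^n_t,U^n_t)-(\Pi,\Upsilon)(X_t,\varphi^n_t)$ tends to zero uniformly on this interval.
Thus $\varphi^n$ solves \eqref{eq:free} up to a vanishing error. Gronwall's inequality gives
\[
\sup_{t\leq\tau_n\wedge T}|U^n_t-\Upsilon(X_t,\hp_t)|\to0\quad\text{a.s.}
\]
Since $U^n_{\tau_n}=0$ when $\tau_n$ is finite, it follows that $\liminf_n\tau_n\geq\htau$.

\textbf{Step 3.} Apply the equality in \eqref{eq:id} to $\tau_n$, with prior $e_i$ and
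$\sigma=\tau_n\wedge\htau\wedge T$, and drop the last, nonnegative, term. By Step 2,
$\sigma\to\htau\wedge T$, and $U^n_\sigma\to0$ on $\{\htau\leq T\}$. Letting $n\to\infty$
and then $T\to\infty$ gives $J(x,e_i;\htau,q)\geq y_i$ for all $i$ and $q$. Thus
$y(x;\htau)\geq y$, and equality holds because $\pi\cdot y=V(x,\pi)$ and $\pi\in\Do$.

Finally, $\mathcal{P}(x)$ is compact. So $\Vp(x,\pi)=V(x,\pi)$ implies that it meets
$\partial V(x,\pi)$.
\end{proof}

\section{Viscosity solution}\label{sec:VS}

For $q\in\mathcal{U}$, let $\pi^q_t$ be the conditional law of $\alpha_t$ given
$\mathcal{G}_t$ under $\QQ^q$. Put $\widehat q^{\,i}_t=\E^q[q_t\mid\mathcal{G}_t,\alpha_t=i]$
and $\overline q_t=\pi^q_t\cdot\widehat q_t$. The filtering equations \cite[Theorem 8.1]{LS}
read
\begin{equation}\label{eq:FKK}
dX_t=(\pi^q_t\cdot b(X_t)+\overline q_t)dt+dW_t,\qquad d\pi^q_t=\pi^q_tQ\,dt+\xi_t\,dW_t,
\end{equation}
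where $W$ is the innovation process and
$\xi^i=\pi^{q,i}(b(X,i)+\widehat q^{\,i}-\pi^q\cdot b(X)-\overline q)$. The adversary thus
controls the \emph{volatility} $\xi\in\one^\perp$ of the posterior. Its cost is
\[
c(x,\pi,\xi)=\frac{1}{2\theta}\sum_i
\frac{\big(\xi_i-\pi_i(b(x,i)-\pi\cdot b(x))\big)^2}{\pi_i}.
\]
More precisely, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac{\E^q[q_t^2\mid\mathcal{G}_t]}{2\theta}
\geq\frac{\overline q_t^{\,2}}{2\theta}+c(X_t,\pi^q_t,\xi_t),
\end{equation}
with equality if $q_t$ is a function of $\alpha_t$.

For a quadratic form $M$ on $\R\times\one^\perp$, let $M[\xi]$ be its value at $(1,\xi)$. Put
\begin{align*}
\mathcal{B}(x,\pi,p)&=\pi\cdot f(x)+(\pi\cdot b(x))p_x-\frac\theta2p_x^2+\pi Q\cdot p_\pi,\\
\mathcal{A}^\xi v&=\mathcal{B}(x,\pi,Dv)+\frac12D^2v[\xi]+c(x,\pi,\xi).
\end{align*}
The HJB equation is
\begin{equation}\label{eq:HJB}
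\min\Big\{rv-\inf_{\xi\in\one^\perp}\mathcal{A}^\xi v,\ v\Big\}=0\quad\text{in }\R\times\Do .
\end{equation}
No condition is imposed on the boundary of $\Delta$.

\begin{definition}
Let $v$ be continuous, and let $\phi$ range over $C^2(\R\times\Do)$. We call $v$ a viscosity
subsolution if $rv\leq\inf_\xi\mathcal{A}^\xi\phi$ at every local maximum of $v-\phi$ where
$v>0$. We call $v$ a viscosity supersolution if $v\geq0$, and
$rv\geq\inf_\xi\mathcal{A}^\xi\phi$ at every local minimum of $v-\phi$ where
$\xi\mapsto\mathcal{A}^\xi\phi$ is strictly convex. A viscosity solution is both.
\end{definition}

The convexity proviso amounts to using the lower semicontinuous envelope of the infimum,
which is $-\infty$ in the remaining cases.

\begin{theorem}\label{thm:HJB}
Let (A1) hold. Then $V$ is a viscosity solution of \eqref{eq:HJB}. If $u$ is a subsolution
and $v$ is a supersolution, both bounded and Lipschitz on $\R\times\Delta$, then $u\leq v$.
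In particular, $V$ is the only solution in this class.
\end{theorem}

\begin{proof}
Write $z=(x,\pi)$.

\emph{Subsolution property.} Let $\phi$ touch $V$ from above at $z_0$, where $V(z_0)>0$, and
let $S$ be optimal at $z_0$. By Theorem \ref{thm:sep}(i), $\gamma=\inf\{t:S_t<1\}$ is
positive. Given $\xi$, choose $q_t$ as a fixed function of $\alpha_t$ such that $\xi_0=\xi$
and $\overline q_0=-\theta\phi_x(z_0)$. Let $\sigma$ be the minimum of $\gamma$, a constant
$t_0$, and the exit time of $(X,\pi^q)$ from a small ball around $z_0$. By \eqref{eq:id} and
\eqref{eq:cont},
\[
\phi(z_0)\leq\E^q\bigg[\int_0^\sigma e^{-rt}\Big(f(X_t,\alpha_t)+\frac{q_t^2}{2\theta}\Big)dt
+e^{-r\sigma}\phi(X_\sigma,\pi^q_\sigma)\bigg].
\]
Apply It\^o's formula, divide by $t_0$, and let $t_0\downarrow0$. This gives
$rV\leq\mathcal{A}^\xi\phi$ at $z_0$.

\emph{Supersolution property.} Let $\phi$ touch $V$ from below at $z_0$. Suppose that
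$\mathcal{A}^\xi\phi$ is strictly convex in $\xi$ and that
$rV<\inf_\xi\mathcal{A}^\xi\phi$ there. The infimum is then continuous near $z_0$. After
subtracting $|z-z_0|^4$ from $\phi$, there are a ball $B$ around $z_0$ and $\delta>0$ such that
\[
\inf_\xi\mathcal{A}^\xi\phi\geq r\phi+\delta\ \text{ and }\ V\geq\phi\ \text{ in }B,\qquad
V\geq\phi+\delta\ \text{ on }\partial B .
\]
Given $q$, let $\sigma$ be the exit time of $(X,\pi^q)$ from $B$, capped at $1$. By
\eqref{eq:FKK}, \eqref{eq:jensen}, and It\^o's formula,
\[
\E^q\bigg[\int_0^\sigma e^{-rt}\Big(f(X_t,\alpha_t)+\frac{q_t^2}{2\theta}\Big)dt
+e^{-r\sigma}V(X_\sigma,\pi^q_\sigma)\bigg]\geq V(z_0)+\delta e^{-r}.
\]
The investor may continue until $\sigma$ and restart with a nearly optimal rule, as in the
proof of Lemma \ref{lem:regret}. So the left-hand side is at most $\sup_SJ(z_0;S,q)$. Since
$q$ is arbitrary, this contradicts Lemma \ref{lem:basic}(iii).

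\emph{Comparison.} Suppose $\sup(u-v)>0$, and put
\[
\chi(z)=\frac{\pi\cdot\log\pi+\log m}{2\theta}+\sqrt{1+x^2}\geq0 .
\]
There is $c_0>0$ such that, for all small $\eta>0$, the maximum of $(1-\eta)u-\eta\chi-v$ is
at least $c_0$. Its maximizers lie in $\R\times\Do$, because the entropy has infinite slope
at the boundary. Let $(z,z')$ maximize
\[
(1-\eta)u(z)-\eta\chi(z)-v(z')-\frac{|z-z'|^2}{2\varepsilon}.
\]
Along a sequence $\varepsilon\to0$, both points converge to such a maximizer $\overline z$.
Moreover, $u(z)>0$, and $p=(z-z')/\varepsilon$ is bounded by the Lipschitz constant of $v$.
The theorem of sums \cite[Theorem 3.2]{CIL} gives $M\leq N$ such that $(p,M)$ is in the
closed superjet of $(1-\eta)u-\eta\chi$ at $z$, and $(p,N)$ is in the closed subjet of $v$
at $z'$.

With a constant $C$ independent of $z$ and $\xi$, we have
\[
\pi Q\cdot\log\pi=\sum_{i\neq j}\lambda_{ij}\pi_i\log\frac{\pi_j}{\pi_i}\leq C,\qquad
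\frac{1}{4\theta}\sum_i\frac{\xi_i^2}{\pi_i}\leq\frac23c(z,\xi)+C .
\]
The subsolution inequality, which passes to closed jets for each fixed $\xi$, therefore gives
\begin{equation}\label{eq:comp}
r(1-\eta)u(z)\leq\mathcal{B}(z,p)+\tfrac12M[\xi]+(1-\eta/3)c(z,\xi)+C\eta
\quad\text{for all }\xi,
\end{equation}
with $C$ independent of $\eta$ and $\varepsilon$. The function
$\frac\eta3c(\overline z,\xi)+\eta$ is at least $2c_1(1+|\xi|^2)$ for some $c_1>0$. Hence,
if $\varepsilon$ is small and $(p'',N'')$ is a subjet of $v$ at $z''$ with $(z'',p'',N'')$
close enough to $(z',p,N)$, then
\[
\tfrac12N''[\xi]+c(z'',\xi)\geq\tfrac12M[\xi]+(1-\eta/3)c(z,\xi)+c_1|\xi|^2-\eta
\quad\text{for all }\xi .
\]
By \eqref{eq:comp}, the left-hand side is a coercive quadratic function of $\xi$, so the
supersolution inequality applies. Subtract it from \eqref{eq:comp}, let
$(z'',p'',N'')\to(z',p,N)$, and then let $\varepsilon\to0$. We obtain $rc_0\leq(C+1)\eta$,
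which is false for small $\eta$.
\end{proof}

\section{Smooth-fit principle}\label{sec:SF}

In the rest of the paper we also assume:

\medskip
(A2) $b(x,i)=b_i$ and $f(x,i)=f_i$ do not depend on $x$.
\medskip

Then $x$ can be dropped from the notation. The \emph{stopping region}
$\Sigma=\{\pi:V(\pi)=0\}$ is closed and convex. A deterministic time $t\leq\infty$ has
guarantee $\int_0^te^{(Q-r)s}f\,ds$, because the law of $\alpha$ does not depend on $q$. In
particular, never stopping guarantees $w=(r-Q)^{-1}f$, and
\begin{equation}\label{eq:incl}
\Sigma\subset\{\pi:\pi\cdot f\leq0,\ \pi\cdot w\leq0\}.
\end{equation}

For $\pi\in\Do$ and $n\notin\R\one$, define the \emph{masking cost}
\[
\kappa(\pi,n)=\min\{c(\pi,\xi):\xi\in\one^\perp,\ \xi\cdot n=0\}
=\frac{\mathrm{Cov}_\pi(b,n)^2}{2\theta\,\mathrm{Var}_\pi(n)},
\]
where vectors are regarded as random variables on $(\mathcal{M},\pi)$. The formula follows
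by orthogonal projection in $L^2(\pi)$. It is the least rate that the adversary must pay to
remove the noise from $n\cdot\pi^q_t$. This rate is finite, so a convex kink of $V$ brings
the investor only a bounded gain per unit time.

\begin{lemma}\label{lem:kink}
Let $\pi_0\in\Do$, and let $y\neq y'$ belong to $\partial V(\pi_0)$. Then
\[
\pi_0\cdot f+\pi_0\cdot Qy+\kappa(\pi_0,y'-y)\leq rV(\pi_0).
\]
\end{lemma}

\begin{proof}
Put $n=y'-y$. Then $n\cdot\pi_0=0$, so $n\notin\R\one$, and
$V(\pi)\geq y\cdot\pi+(n\cdot\pi)^+$. For $0<s<1$ and $N>0$, the convex function
$y\cdot\pi+s\,n\cdot\pi+N(n\cdot\pi)^2$ touches $V$ from below at $\pi_0$. The
supersolution property gives
\[
\pi_0\cdot f+\pi_0\cdot Q(y+sn)+\inf_\xi\{N(n\cdot\xi)^2+c(\pi_0,\xi)\}\leq rV(\pi_0).
\]
Let $N\to\infty$ and $s\to0$.
\end{proof}

An \emph{outer normal} at $\pi_0\in\partial\Sigma\cap\Do$ is a vector $n\neq0$ such that
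$n\cdot\pi_0=0$ and $n\cdot\pi\leq0$ on $\Sigma$. Balls are taken in the affine hull of $\Delta$.

\begin{theorem}\label{thm:SF}
Let (A1)--(A2) hold, and let $\pi_0\in\partial\Sigma\cap\Do$.

{\rm(i)} If $-\pi_0\cdot f<\kappa(\pi_0,n)$ for every outer normal $n$, then smooth fit
holds at $\pi_0$.

{\rm(ii)} Suppose that $\Sigma$ contains a ball with $\pi_0$ on its boundary, and let $n$ be
an outer normal. If $-\pi_0\cdot f>\kappa(\pi_0,n)$, then smooth fit fails at $\pi_0$.
\end{theorem}

By Alexandrov's theorem, the ball in (ii) exists at almost every boundary point when
$\Sigma$ has nonempty interior.

\begin{proof}
(i) We have $0\in\partial V(\pi_0)$, and any other element of $\partial V(\pi_0)$ is an
outer normal. Lemma \ref{lem:kink} with $y=0$ excludes such elements.

(ii) Suppose that $V$ is differentiable at $\pi_0$. Shrink the ball so that it lies in $\Do$
and meets $\partial\Sigma$ only at $\pi_0$. Let $\overline\pi$ be its center and $R$ its
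radius. For small $t>0$, put
\[
d(\pi)=|\pi-\overline\pi|-R,\qquad
\Phi(t)=\max\{V(\overline\pi+(R+t)e):e\in\one^\perp,\ |e|\leq1\}.
\]
The function $\Phi$ is convex and positive. The maximum is attained at a point $\pi^t$ with
$d(\pi^t)=t$, and $\pi^t\to\pi_0$ as $t\downarrow0$. The function $\Phi\circ d$ touches $V$
from above at $\pi^t$.

Take $t$ at which $\Phi$ is twice differentiable. Then $V$ is differentiable at $\pi^t$, with
gradient $\Phi'(t)Dd(\pi^t)$. This gradient tends to $DV(\pi_0)=0$, so $\Phi'(t)\to0$. In
the subsolution inequality at $\pi^t$, choose the vector $\xi$ that attains
$\kappa(\pi^t,Dd(\pi^t))$. Since $\xi\cdot Dd(\pi^t)=0$, the term containing $\Phi''(t)$
vanishes. We get
\[
0\leq rV(\pi^t)\leq\pi^t\cdot f+C\Phi'(t)+\kappa(\pi^t,Dd(\pi^t)).
\]
In the limit, $-\pi_0\cdot f\leq\kappa(\pi_0,n)$, which contradicts the assumption.
\end{proof}

We will also need to know that $\Sigma$ is not too small. Fix $j\in\mathcal{M}$. Let $h_i$ be
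the expectation of $e^{-rT_j}$ for the chain started from $i$, where $T_j$ is the hitting
time of $j$.

\begin{lemma}\label{lem:vertex}
If $w_j<0$ and $w\geq w_jh$, then $\Sigma$ contains a neighborhood of $e_j$ in $\Delta$ that
does not depend on $\theta$.
\end{lemma}

\begin{proof}
The vector $(r-Q)h$ is a positive multiple of $e_j$. For $0<\eta<|w_j|$, the vector
$u=w-w_jh+\eta(\one-h)$ therefore satisfies $u_j=0$, $u_i>0$ for $i\neq j$, and $(r-Q)u>f$.
Let $\chi\in C^2$ satisfy $\chi=0$ on $[0,\delta]$, $\chi'=1$ on $[2\delta,\infty)$, and
$0\leq\chi''\leq2/\delta$. Put $v(\pi)=\chi(\pi\cdot u)$ and $\xi_i=\pi_i(b_i-\pi\cdot b)$.
Then $c(\pi,\xi)=0$ and $|\xi\cdot u|\leq C\pi\cdot u$. Hence
\[
rv-\mathcal{A}^\xi v=\pi\cdot\big((r-Q)u-f\big)+(1-\chi')\,\pi\cdot Qu+O(\delta).
\]
Where $\chi'<1$, we have $\pi=e_j+O(\delta)$, and $(Qu)_j\geq0$. So $v$ is a supersolution
for a small $\delta$ independent of $\theta$. Theorem \ref{thm:HJB} gives $V\leq v$.
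\end{proof}

\section{Two-state case}\label{sec:two}

Let $m=2$, label the regimes so that $f_1\leq f_2$, and write $p=\pi_2$. Put
\[
\mu=b_2-b_1,\quad\lambda_1=\lambda_{12},\quad\lambda_2=\lambda_{21},\quad
\overline f=\lambda_2f_1+\lambda_1f_2,
\]
\[
F(p)=(1-p)f_1+pf_2,\qquad\beta(p)=\lambda_1(1-p)-\lambda_2p,\qquad
\kappa(p)=\frac{\mu^2p(1-p)}{2\theta}.
\]
These three functions are the running reward, the drift of the posterior, and the masking
cost. A direct computation gives
\begin{equation}\label{eq:w}
\pi\cdot w=\frac{rF(p)+\overline f}{r(r+\lambda_1+\lambda_2)} .
\end{equation}
If $f\leq0$, it is optimal to stop at once. If $w\geq0$, it is optimal never to stop. If
$\mu=0$, the reference model carries no information about the regime. The remaining case is:

\medskip
(A3) $\mu\neq0$, $f_1<0<f_2$, and $rf_1+\overline f<0$.
\medskip

Here $w_1<0$ and $w_2-w_1h_2=f_2/(r+\lambda_2)>0$, so Lemma \ref{lem:vertex} applies with
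$j=1$. Together with \eqref{eq:incl}, it shows that $\Sigma=[0,p^*]$, where $p^*$ stays in a
compact subset of $(0,1)$ as $\theta$ varies. Let $s^*=V'(p^*+)\geq0$.

The robust filter reduces to the scalar $\psi=\varphi_2-\varphi_1$. By Lemma \ref{lem:minty},
the relation
\[
\psi=\log\frac{p}{1-p}+\theta s,\qquad s\in[V'(p-),V'(p+)],
\]
determines $p$ and $s$ as locally Lipschitz functions of $\psi$. The drift $a_2-a_1$ is
\[
\overline a(\psi)=\frac{\beta(p)}{p(1-p)}-\frac{b_2^2-b_1^2}{2}
+\theta\big[(r+\lambda_1+\lambda_2)s-(f_2-f_1)\big].
\]
Put $\psi_-=\log(p^*/(1-p^*))$ and $\psi_+=\psi_-+\theta s^*$.

\begin{theorem}\label{thm:two}
Let $m=2$ and let (A1)--(A3) hold. Then $V\in C^1(p^*,1)$, and smooth fit holds at $p^*$ if
and only if
\begin{equation}\label{eq:crit}
-F(p^*)\leq\kappa(p^*).
\end{equation}
Let the prior be $p\in(p^*,1)$, and put $\psi_0=\log(p/(1-p))+\theta V'(p)$.

{\rm(i)} If \eqref{eq:crit} holds, it is optimal to stop when the solution of
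$d\psi_t=\overline a(\psi_t)dt+\mu\,dX_t$ first hits $\psi_-$.

{\rm(ii)} If \eqref{eq:crit} fails, then $\beta(p^*)>0$, and smooth fit is replaced by
\begin{equation}\label{eq:slope}
V'(p^*+)=s^*=\frac{-F(p^*)-\kappa(p^*)}{\beta(p^*)}>0 .
\end{equation}
Let $(\psi,L)$ solve the reflected equation
\begin{equation}\label{eq:refl}
d\psi_t=\overline a(\psi_t)dt+\mu\,dX_t+dL_t,\qquad\psi_t\geq\psi_+,
\end{equation}
where $L$ is continuous and nondecreasing, $L_0=0$, and $L$ increases only when
$\psi_t=\psi_+$. Then
\begin{equation}\label{eq:elastic}
S_t=\exp\Big(-\frac{L_t}{\theta s^*}\Big)
\end{equation}
is the unique optimal rule, and $\Vp(p)<V(p)$.

{\rm(iii)} With the other data fixed, case {\rm(i)} occurs for all sufficiently small
$\theta$, and for all $\theta$ if $\lambda_1=0$. Case {\rm(ii)} occurs if $\overline f>0$
and $\theta>r\mu^2/(8\overline f)$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Put $G(p,s)=F(p)+\kappa(p)+\beta(p)s-rV(p)$. The convex function $V$ is
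twice differentiable almost everywhere, and \eqref{eq:HJB} holds classically at such points.
Minimizing over $\xi$ turns it into
\begin{equation}\label{eq:ode}
G(p,V'(p))=\frac{\kappa(p)}{1+\theta p(1-p)V''(p)}>0\quad\text{for a.e. }p\in(p^*,1).
\end{equation}
No point $p_0\in[p^*,1)$ can satisfy both $\beta(p_0)=0$ and $G(p_0,\cdot)=0$. Indeed, we
would have $G(p,V'(p))=O(p-p_0)$. Then \eqref{eq:ode} would give $V''(p)\geq c_0/(p-p_0)$
just to the right of $p_0$, for some $c_0>0$. This is impossible because $V'$ is bounded.

Suppose that $V$ has a kink at $p_0\in(p^*,1)$. Lemma \ref{lem:kink} gives
$G(p_0,V'(p_0\pm))\leq0$, and \eqref{eq:ode} gives the reverse inequalities. So
$\beta(p_0)=0$ and $G(p_0,\cdot)=0$, which was just excluded. Thus $V\in C^1(p^*,1)$.

At the threshold, \eqref{eq:ode} gives $G(p^*,s^*)\geq0$. If $s^*=0$, this is
\eqref{eq:crit}. If $s^*>0$, Lemma \ref{lem:kink} gives $G(p^*,s^*)=0$ and $G(p^*,0)\leq0$.
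Hence $\beta(p^*)\geq0$, and equality was excluded above. So \eqref{eq:slope} holds and
\eqref{eq:crit} fails. This proves the criterion. Part (i) now follows from Theorem
\ref{thm:sep}(iii).

\textbf{Step 2.} Suppose $s^*>0$, and let $S$ be any optimal rule. Let $\psi_t$ be its robust
filter and $p_t$ its worst-case posterior. We claim that $\psi_t\notin(\psi_-,\psi_+)$ for
all $t<\zeta$. Otherwise, by right-continuity and Theorem \ref{thm:sep}(ii), we would have
$p_t=p^*$ on a time interval. By \eqref{eq:zakai}, $p_t$ has the form
$dp_t=\beta(p_t)dt+\xi_tdW_t$, with $W$ the innovation process. On an interval where $p_t$
is constant, so are its quadratic variation and its martingale part. This forces
$\beta(p^*)=0$, a contradiction.

By \eqref{eq:filter}, the jumps of $\psi$ are $\theta(Y^2_t-Y^1_t)(\Lambda_t-\Lambda_{t-})$.
They are nonnegative because $V$ is nondecreasing. Since $\psi$ starts above $\psi_+$, it
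cannot cross the interval $(\psi_-,\psi_+)$. So $\psi_t\geq\psi_+$ for $t<\zeta$. By Theorem
\ref{thm:sep}(i), $d\Lambda$ is then carried by $\{\psi_t=\psi_+\}$, where $Y^2_t-Y^1_t=s^*$.
A jump of $\Lambda$ would require $\psi_{t-}<\psi_+$, so $\Lambda$ is continuous. Thus
$(\psi,\theta s^*\Lambda)$ solves \eqref{eq:refl} on $[0,\zeta)$.

Equation \eqref{eq:refl} has a unique global solution, because $\overline a$ is locally
Lipschitz and bounded above on $[\psi_+,\infty)$. Hence \eqref{eq:elastic} holds for
$t<\zeta$. If $\zeta$ were finite, then $S_{\zeta-}>0$, and $\zeta=\zeta_k$ for large $k$.
Continuity of $U$ would give $U^2_\zeta-U^1_\zeta\geq S_{\zeta-}s^*>0$, whereas $U_\zeta=0$
by \eqref{eq:cont}. Therefore $\zeta=\infty$.

An optimal rule exists by Lemma \ref{lem:basic}, so \eqref{eq:elastic} is the unique one. It
is not pure, since $L$ increases with positive probability. Theorem \ref{thm:alt} gives
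$\Vp(p)<V(p)$.

\textbf{Step 3.} As $\theta\downarrow0$, we have $\kappa(p^*)\to\infty$, so \eqref{eq:crit}
holds. If $\lambda_1=0$, then $\beta\leq0$, which excludes case (ii). Finally,
\eqref{eq:incl} and \eqref{eq:w} give
\begin{equation}\label{eq:loss}
-F(p^*)\geq\overline f/r,
\end{equation}
while $\kappa\leq\mu^2/(8\theta)$. This proves (iii).
\end{proof}

\begin{remark}
The case $\lambda_1=0$ is a discounted quickest detection problem, in which the bad regime
is absorbing. A hitting time is then optimal however large the ambiguity. With two regimes,
the need for randomization thus comes from the possibility of switching back.
\end{remark}

\section{Multi-state case}\label{sec:multi}

With three or more regimes, the noise of the posterior may be tangent to the boundary of
$\Sigma$. Masking is then free in the normal direction, however small $\theta$ is. This
suggests that the conclusion of Theorem \ref{thm:two}(iii) for small $\theta$ should fail,
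and we now prove that it does.

Suppose $b_1<\cdots<b_m$, and fix $j$ with $1<j<m$. Choose $\ell\in\R^m$ such that
\[
\ell_j=-1,\qquad\ell_i>0\ \ (i\neq j),\qquad\ell\cdot\one=\ell\cdot b=0 .
\]
This is possible because $b_1<b_j<b_m$.

\begin{theorem}\label{thm:multi}
Let $m\geq3$, let (A1)--(A2) hold, and let $b,j,\ell$ be as above. Suppose that $w_j<0<w_i$
for all $i\neq j$, and that
\begin{equation}\label{eq:out}
\sum_{i\neq j}\Big(\ell_i\lambda_{ji}\frac{w_i}{|w_j|}-\lambda_{ij}\frac{|w_j|}{w_i}\Big)
>\sum_{i=1}^m\ell_i\Big(\frac{b_i^2}{2}-\lambda_{ii}+\theta f_i\Big).
\end{equation}
Then $\Vp<V$ on a nonempty open subset of $\Do$, and smooth fit fails at some point.
\end{theorem}

If \eqref{eq:out} holds with $\theta=0$, then it holds for all small $\theta>0$, and for all
$\theta>0$ when $\ell\cdot f\leq0$. It holds with $\theta=0$ whenever $j$ is not absorbing
and $|w_j|$ is small, with $b$, $Q$, $r$, and the other $w_i$ fixed. Since $w$ can be
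prescribed by choosing $f$, the theorem applies for every $m\geq3$.

\begin{proof}
Consider the closed sets
\[
\mathcal{N}=\{\varphi:\Upsilon(\varphi)=0\}=\{\log\pi:\pi\in\Sigma\cap\Do\}+\R\one,\qquad
\mathcal{E}=\{\varphi:\Upsilon(\varphi)\in\mathcal{P}\}.
\]
Let the free filter start from $\varphi\in\mathcal{E}$. By Theorem \ref{thm:alt}, its hitting
time $\htau$ of $\mathcal{N}$ has guarantee $\Upsilon(\varphi)$, and so is optimal at
$\Pi(\varphi)$. By Theorem \ref{thm:sep}(ii), the processes associated with $\htau$ satisfy
\begin{equation}\label{eq:along}
\pi_t=\Pi(\hp_t),\qquad U_t=\Upsilon(\hp_t),\qquad t<\htau .
\end{equation}
In particular, $\hp_t\in\mathcal{E}$ for $t<\htau$, by \eqref{eq:cont}.

\textbf{Step 1.} Fix $\varphi$, $s\in\R$, and $\delta>0$. The event
$\{\sup_{t\leq T}|b||\omega_t-ts/T|<\delta/2\}$ has positive probability. Since $a$ is
locally bounded, for all small $T$ this event implies
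\begin{equation}\label{eq:support}
\sup_{t\leq T}|\hp_t-\varphi-(t/T)sb|<\delta .
\end{equation}
Consequently, if $\varphi\in\mathcal{E}$ and the segment from $\varphi$ to $\varphi+sb$
avoids $\mathcal{N}$, then $\varphi+sb\in\mathcal{E}$.

\textbf{Step 2.} We find a line parallel to $b$ that avoids $\mathcal{E}$. By Lemma
\ref{lem:vertex}, $\Sigma$ has nonempty interior. By \eqref{eq:incl},
\begin{equation}\label{eq:ratio}
\pi_i\leq\pi_j|w_j|/w_i\quad\text{for }\pi\in\Sigma\text{ and }i\neq j .
\end{equation}
Thus $\pi_j$ is bounded away from zero on $\Sigma$, and $\ell\cdot\log\pi$ attains its
maximum over $\Sigma\cap\Do$ at some $\pi^0$. Put $\varphi^0=\log\pi^0$. By \eqref{eq:ratio}
and \eqref{eq:out},
\[
\ell\cdot a(\varphi^0)=\sum_i\ell_i\Big(\frac{(\pi^0Q)_i}{\pi^0_i}-\frac{b_i^2}{2}-\theta f_i\Big)>0 .
\]

Start the free filter from $\varphi^\varepsilon=\varphi^0+\varepsilon\ell$, where
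$\varepsilon>0$, and let $\htau^\varepsilon$ be its hitting time. Since $\ell\cdot b=0$, the
process $\ell\cdot\hp_t$ increases as long as $\hp_t$ stays in a fixed small ball around
$\varphi^0$. It starts above the maximum of $\ell\cdot\varphi$ over $\mathcal{N}$. So the
filter must leave the ball before it can hit $\mathcal{N}$. Inside the ball,
$|\hp_t-\varphi^\varepsilon|\leq Ct+|b||\omega_t|$. Hence there is a stopping time
$\gamma>0$ such that $\htau^\varepsilon\geq\gamma$ for all small $\varepsilon$.

Since $f\neq0$, \eqref{eq:incl} shows that $\Sigma\cap\Do$ contains a closed ball on which
$\pi\cdot f<0$. Take its center $\overline\pi$ as the prior, and take $q=0$. Let $\sigma$ be
the minimum of $\gamma$, $1$, and the exit time of $\pi^q$ from this ball. Apply
\eqref{eq:id} to $\htau^\varepsilon$. Since $\pi^q_\sigma\cdot U_\sigma\leq V(\pi^q_\sigma)=0$,
\[
\overline\pi\cdot y(\htau^\varepsilon)\leq\E^q\int_0^\sigma e^{-rt}\pi^q_t\cdot f\,dt<0,
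\]
and this bound does not depend on $\varepsilon$. If $\varphi^\varepsilon\in\mathcal{E}$, then
$y(\htau^\varepsilon)=\Upsilon(\varphi^\varepsilon)$. But
$\Upsilon(\varphi^\varepsilon)\to\Upsilon(\varphi^0)=0$. So we can fix $\varepsilon$ with
$\varphi^\varepsilon\notin\mathcal{E}$. The line $\varphi^\varepsilon+\R b$ avoids
$\mathcal{N}$, and by Step 1 it avoids $\mathcal{E}$.

\textbf{Step 3.} Suppose that $\Vp=V$ on $\Do$. Then $\partial V(\pi)\subset\mathcal{P}$ at
every point where $V$ is differentiable. At any point of $\Do$, the subdifferential is the
closed convex hull of the limits of gradients \cite[Theorem 25.6]{Rock}, and these limits lie
in $\mathcal{P}$. Take $\varphi=\varphi^\varepsilon+s_0b$ and $\pi=\Pi(\varphi)$. Since
$\Upsilon(\varphi)\in\partial V(\pi)\setminus\mathcal{P}$, there are two distinct vectors
$y^1,y^2\in\partial V(\pi)\cap\mathcal{P}$.

Put $\varphi^{(k)}=\log\pi+\theta y^k$ for $k=1,2$. Modulo $\one$, these points are at a
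distance from $\varphi$ that is bounded independently of $s_0$. By \eqref{eq:ratio},
$\varphi_m-\varphi_j$ is bounded above on $\mathcal{N}$. Since $b_m>b_j$, we can fix $s_0$ so
large that both rays $\varphi^{(k)}+sb$, $s\geq0$, avoid $\mathcal{N}$.

The corresponding hitting times $\htau^1,\htau^2$ are both optimal at $\pi$. Let $U^{(k)}$,
$Z^{(k)}$, $\QQ^{(k)}$ be their associated processes and best-reply measures, and let
$\sigma\leq T$ be localizing for both. Apply \eqref{eq:id} to each rule and take the equal
mixture of the two rules. With $H$ denoting relative entropy up to time $\sigma$, we get
\[
V(\pi)\geq V(\pi)+\frac{e^{-rT}}{2\theta}\inf_q
\big[H(\QQ^q\,|\,\QQ^{(1)})+H(\QQ^q\,|\,\QQ^{(2)})\big].
\]
By Pinsker's inequality, $\QQ^{(1)}=\QQ^{(2)}$ up to time $\sigma$. Under $\PP^0$, the chain
is independent of $X$ and $\alpha_t$ has full support. It follows that $Z^{(1)}=Z^{(2)}$
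before $\htau^1\wedge\htau^2$. So the two worst-case posteriors agree there, and
\eqref{eq:BSDE} gives $U^{(1)}_t-U^{(2)}_t=e^{(r-Q)t}(y^1-y^2)$. By \eqref{eq:along}, both
$U^{(k)}_t$ belong to $\partial V(\pi_t)$. Hence
\[
\Pi(\hp^{(1)}_t)\cdot e^{(r-Q)t}(y^1-y^2)=0,\qquad t<\htau^1\wedge\htau^2,
\]
where $\hp^{(1)}$ is the free filter started from $\varphi^{(1)}$.

Use \eqref{eq:support} for both filters on the same event, and let $\delta,T\to0$. We obtain
\[
\Pi(\varphi^{(1)}+sb)\cdot(y^1-y^2)=0\quad\text{for all }s\geq0 .
\]
By \eqref{eq:minty}, the components of $\Pi(\varphi^{(1)}+sb)$ are proportional to
$e^{sb_i+O(1)}$. As $s\to\infty$, the largest index $i$ with $y^1_i\neq y^2_i$ dominates the
sum. This is a contradiction.

Thus $\Vp<V$ at some point of $\Do$, and by continuity on an open set. Smooth fit must then
fail somewhere, by Theorem \ref{thm:sep}(iii).
\end{proof}

For an explicit example, take $r=1$, $j=2$, $\ell=(\frac12,-1,\frac12)$, and
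\[
b=(-1,0,1),\qquad f=48b-7\one=(-55,-7,41),\qquad
Q=\begin{pmatrix}-4&0&4\\1&-1&0\\0&1&-1\end{pmatrix}.
\]
The regimes may be read as crash, stagnation, and boom, with each crash followed by a boom.
Here $w=(5,-1,20)$ and $\ell\cdot f=0$. Condition \eqref{eq:out} reads $49/20>2$. So, for
\emph{every} $\theta>0$, randomization strictly increases the value on an open set of priors.
In the reference model alone the reward is linear in $S$, and randomization gains nothing.

\begin{remark}
Some questions remain open. For $m\geq3$, Theorem \ref{thm:SF} does not settle the case of
equality. When smooth fit fails, Theorem \ref{thm:sep} gives the dynamics of every optimal
rule but no formula for its hazard $\Lambda$. For $m=2$, we do not know whether the values of
$\theta$ for which \eqref{eq:crit} fails form an interval.
\end{remark}

\section{Stock selling}\label{sec:SS}

Let a stock have unit volatility and a hidden appreciation rate, and let $X$ be its
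log-price, with drift $b_{\alpha_t}$. The investor maximizes the expected log-return up to
the sale, or up to an independent exponential deadline of rate $r$ if that comes first. With
the entropy penalty, her reward is
\[
\E^q\int_0^\infty e^{-rt}S_t\Big(b_{\alpha_t}+q_t+\frac{q_t^2}{2\theta}\Big)dt .
\]
Taking $q+\theta$ as the control puts this in the setting of (A2), with drifts $b_i-\theta$
and running rewards $f_i=b_i-\theta/2$.

We use the market parameters of the two-state example in \cite{LWXZ}, with the logarithmic
reward in place of the linear reward used there. Thus $r=5$, $\lambda_1=\lambda_2=1$, and the
appreciation rates are $0.875$ and $2.125$. Then
\[
b=(0.375,\,1.625),\qquad\mu=1.25,\qquad\overline f=2-\theta,\qquad
rf_1+\overline f=3.875-3.5\,\theta .
\]
For $\theta\leq31/28$, we have $w\geq0$, and it is optimal never to sell.

For $31/28<\theta\leq3/2$, Assumption (A3) holds, and \eqref{eq:loss} gives
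$p^*\leq0.56\,\theta-0.62\leq0.22$. Therefore
\[
\kappa(p^*)\leq\frac{1.25^2\cdot0.22\cdot0.78}{2\theta}<\frac{0.15}{\theta}
\leq\frac{2-\theta}{5}\leq-F(p^*).
\]
So Theorem \ref{thm:two}(ii) applies throughout this range, which begins exactly where
selling first becomes worthwhile. The value function has a kink at the selling threshold.
For every prior $p\in(p^*,1)$, the only optimal selling rule is the local-time rule
\eqref{eq:elastic}, and the supremum over nonrandomized selling times is strictly smaller
than the value.

\begin{thebibliography}{99}

\bibitem{Allan} A. L. Allan, Robust filtering and propagation of uncertainty in hidden Markov
models, arXiv:2005.04982.

\bibitem{ACM} S. Auster, Y.-K. Che, and K. Mierendorff, Prolonged learning and hasty stopping:
the Wald problem with ambiguity, \emph{Amer. Econ. Rev.} 114 (2024), 426--461.

\bibitem{BC} J. R. Baxter and R. V. Chacon, Compactness of stopping times,
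\emph{Z. Wahrsch. Verw. Gebiete} 40 (1977), 169--181.

\bibitem{BL} A. Bodnariu and K. Lindensj\"o, A controller-stopper-game with hidden controller
type, arXiv:2307.01623.

\bibitem{BH} P. Briand and Y. Hu, BSDE with quadratic growth and unbounded terminal value,
\emph{Probab. Theory Related Fields} 136 (2006), 604--618.

\bibitem{Card} P. Cardaliaguet, Differential games with asymmetric information,
\emph{SIAM J. Control Optim.} 46 (2007), 816--838.

\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, User's guide to viscosity solutions
of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DEG} T. De Angelis, E. Ekstr\"om, and K. Glover, Dynkin games with incomplete and
asymmetric information, \emph{Math. Oper. Res.} 47 (2022), 560--586.

\bibitem{DMP} T. De Angelis, N. Merkulov, and J. Palczewski, On the value of non-Markovian
Dynkin games with partial and asymmetric information, \emph{Ann. Appl. Probab.} 32 (2022),
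1774--1813.

\bibitem{DP} T. De Angelis and G. Peskir, Global $C^1$ regularity of the value function in
optimal stopping problems, \emph{Ann. Appl. Probab.} 30 (2020), 1007--1031.

\bibitem{EGMSW} M. Ekmekci, L. Gorno, L. Maestri, J. Sun, and D. Wei, Learning from
manipulable signals, \emph{Amer. Econ. Rev.} 112 (2022), 3995--4040.

\bibitem{ELO} E. Ekstr\"om, K. Lindensj\"o, and M. Olofsson, How to detect a salami slicer: a
stochastic controller-and-stopper game with unknown competition,
\emph{SIAM J. Control Optim.} 60 (2022), 545--574.

\bibitem{EJ} L. G. Epstein and S. Ji, Optimal learning under robustness and time-consistency,
\emph{Oper. Res.} 70 (2022), 1317--1329.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

\bibitem{HS2001} L. P. Hansen and T. J. Sargent, Robust control and model uncertainty,
\emph{Amer. Econ. Rev.} 91 (2001), 60--66.

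\bibitem{HS2005} L. P. Hansen and T. J. Sargent, Robust estimation and control under
commitment, \emph{J. Econom. Theory} 124 (2005), 258--301.

\bibitem{JBE} M. R. James, J. S. Baras, and R. J. Elliott, Risk-sensitive control and dynamic
games for partially observed discrete-time nonlinear systems,
\emph{IEEE Trans. Automat. Control} 39 (1994), 780--792.

\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and partial
differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000), 558--602.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I},
2nd ed., Springer, 2001.

\bibitem{LWXZ} S. Lv, Z. Wu, J. Xiong, and X. Zhang, Robust optimal stopping with regime
switching, arXiv:2411.06522.

\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{PS} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems},
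Birkh\"auser, 2006.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sannikov} Y. Sannikov, Games with imperfectly observable actions in continuous time,
\emph{Econometrica} 75 (2007), 1285--1329.

\bibitem{Whittle} P. Whittle, Risk-sensitive linear/quadratic/Gaussian control,
\emph{Adv. in Appl. Probab.} 13 (1981), 764--777.

\bibitem{Wonham} W. M. Wonham, Some applications of stochastic differential equations to
optimal nonlinear filtering, \emph{SIAM J. Control} 2 (1965), 347--369.

\end{thebibliography}

\end{document}
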